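# Latent Agents at the Margin: Identification and Learning from Noiseless Price Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform sets prices for $k$ observable agents in a linear-quadratic network game with positive externalities. The other agents are latent, and the platform knows neither their number nor their links. If everyone always buys, demand is linear and latent agents cannot be detected. We allow agents not to buy. Demand then has up to $2^m$ linear pieces, where $m$ is the number of *marginal* agents, who buy at some prices and not at others. We assume that tastes are constant over time and in general position, that sales are measured exactly, and that either links are mutual or market-wide sales are observed.

First, we determine exactly what demand reveals: the number of marginal agents, a partial order on them, and a reduced form of their network. Second, we give an algorithm that computes demand exactly at any sequence of interior prices and runs at most $m^2+mk+2m+k+3$ experiments over its whole lifetime. It needs to know only that two small intervals at the ends of the uniform price range contain no kink, and it takes polynomial time per price when the data are rational. Finally, when one sales total is recorded and $k\ge2$, every deterministic method needs $m^2+mk$ experiments in the worst case. With one-way links and no market-wide data, two latent agents can force exponentially many.

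## 1. Introduction

A firm that sells through a platform sees its own customers, but not their friends who shop elsewhere. Ata, Belloni and Candogan (2024), hereafter ABC, call the second group *latent agents*. Their pricing model assumes that tastes are high enough for every agent to buy at every price. The consumption of the observable agents is then linear in prices, and ABC show how to estimate this relation and use it for pricing. They also observe that the latent agents are not identified, because a network without them produces the same relation. They close with two problems: how a seller can learn by experimenting, and when the presence and connections of latent agents can be inferred.

A promotion is often meant to reach people who do not yet buy. When such a person starts buying, her friends consume more, and the demand seen by the platform has a kink. This raises two questions. (i) What do the kinks reveal about the latent agents? (ii) Demand may have exponentially many linear pieces. Can a platform learn all of them from few experiments?

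We answer both for ABC's pricing game, without the assumption that everyone buys. We impose no sparsity, and we allow cycles and any number of latent agents. In exchange, we hold tastes fixed over time and assume exact measurements, whereas ABC allow random shocks.

### 1.1. Inferring Latent Agents from Kinks in Demand

Our results require two conditions (Section 2). Tastes must be in general position, which holds for almost every taste vector on every network. The entry of a buyer must also affect the recorded sales. This holds when links are mutual, even with asymmetric weights. It holds on every directed network when market-wide sales are recorded.

Our first contribution is a complete identification theorem (Theorem 1). Say that $i$ precedes $j$ if $i$ buys whenever $j$ does. Two networks generate the same demand if and only if they have the same *adoption order* on their marginal agents and the same *reduced form*. If no marginal agent precedes another, the reduced form is their entire weighted network. If one latent agent precedes another, no data on the observable agents can establish that the two are linked.

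Our second and main contribution is a learning algorithm (Theorem 2). It begins by lowering a uniform price, which lists the marginal agents in one order. From then on it can decide by computation alone whether its knowledge determines demand at a proposed price. If not, it locates a price at which two agents exchange places, and runs two experiments there. It never treats the same pair twice. The total is therefore $m^2+mk+O(m+k)$ experiments, whatever the size of the population and however many prices are proposed.

Our third contribution is a set of lower bounds (Theorem 3). When one sales total is recorded, the terms $m^2+mk$ are optimal for deterministic methods, including the constant. Without the condition that entry affects sales, exponentially many experiments can be necessary.

### 1.2. Applications: Network Recovery and Pricing

Section 4 gives three consequences under the same conditions. Two observable agents can suffice to recover an arbitrarily large latent network. A seller can find globally optimal prices after $O(m^2+mk+k)$ periods, although revenue is not concave. Finally, $O(m^2/\epsilon)$ past price vectors from any distribution lead, in polynomial time and within the same budget of experiments, to a forecast that is exact with probability $1-\epsilon$.

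### 1.3. Related Literature

**Learning and pricing in networks.** The game is that of Candogan et al. (2012). Recent work studies the recovery of links by active probing (Xin et al. 2026), adaptive targeting under sparse linear interference (Wang et al. 2026), and pricing with nonlinear utilities (Bracale and Michailidis 2026). These papers do not reconstruct unobserved agents. The literature surveyed by Matta et al. (2020) allows hidden nodes, and mainly seeks the links among the observed ones.

**Identification through nonlinearity.** Fefferman (1994) and Vlačić and Bölcskei (2021) identify feedforward networks with tanh-type units from their input-output maps. Vanelli and Hendrickx (2024) prove generic local identifiability for known graphs. These results give no efficient learning procedure.

**Learning piecewise linear networks.** Our equilibrium is a network of rectified linear units, with nonnegative weights and possibly with cycles. The idea that weights can be read from the way one kink bends at another is due to Rolnick and Kording (2020) and Carlini et al. (2020). Their methods rely on finding the required intersections. Grigsby et al. (2023) study the hidden symmetries of such networks. Rigorous polynomial-time query algorithms are known for one hidden layer (Chen et al. 2021) and, under general position and further conditions, for two (Daniely and Granot 2023). Those results allow signed weights, and with signed weights deeper networks are cryptographically hard to learn (Chen et al. 2022). We know of no earlier guarantee of our kind for unbounded depth or for cycles.

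**Tools.** The monotonicity properties in Lemma 1 are classical (Cottle et al. 1992). Our initial scan adapts Eisner and Severance (1976) and Cole and Yap (1987). Groups of matrices that are triangular with respect to a partial order appear in Andersson and Perlman (1993). Learners that recognize when they can predict were studied by Li et al. (2008).

## 2. Model and Preliminaries

The agents form a finite set $V=V_O\cup V_L$, with $k=|V_O|$. Agent $i$ chooses $y_i\ge0$ and receives

$$a_iy_i-\tfrac12\lambda_iy_i^2+\sum_jG_{ij}y_iy_j-p_iy_i,$$

where $G\ge0$ has zero diagonal. The platform chooses prices $p\in[0,1]^k$ for the observable agents. Latent agents pay a fixed outside price, which we subtract from $a_i$. Thus $p_i=0$ for them, and $a_i$ may be negative.

We assume that $M=\operatorname{diag}(\lambda)-G$ is an *M-matrix*: its off-diagonal entries are nonpositive and it has a nonnegative inverse. ABC's diagonal dominance condition implies this. Put $q_i(p)=a_i-p_i$. The equilibrium $y(p)$ is the unique solution of

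$$y\ge0,\qquad s:=My-q(p)\ge0,\qquad y_is_i=0\quad\text{for all }i. \tag{1}$$

It is convenient to work in a slightly larger class.

**Definition 1.** A *system* $\Sigma=(M,q,C,z^\emptyset)$ consists of an M-matrix $M$, an affine map $q(p)=a-Bp$ with $B\ge0$, a matrix $C\ge0$, and an affine map $z^\emptyset$. Its *response* is $z(p)=z^\emptyset(p)+Cy(p)$, where $y(p)$ solves (1). An *experiment* selects $p\in[0,1]^k$ and returns $z(p)$.

In the game, $z$ may be the vector $y_O$ of observable consumptions, its sum, or the total consumption of all agents. We write $e$ for a vector of ones and $S+i$ for $S\cup\{i\}$. A price is *interior* if it lies in $(0,1)^k$, and *uniform* if it is a multiple of $e$. Agent $i$ *buys* if $y_i>0$, and is *indifferent* if $y_i=s_i=0$.

For $S\subseteq V$, let $y^S$ equal $M_{SS}^{-1}q_S$ on $S$ and zero elsewhere, and put $z^S=z^\emptyset+Cy^S$. For $i,j\notin S$, define

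$$
\begin{aligned}
q_i^S&=q_i-M_{iS}M_{SS}^{-1}q_S,\\
c_i^S&=C_{\cdot i}-C_{\cdot S}M_{SS}^{-1}M_{Si},\\
M_{ij}^S&=M_{ij}-M_{iS}M_{SS}^{-1}M_{Sj}.
\end{aligned} \tag{2}
$$

When $S$ is the set of buyers, $q_i^S$ is the marginal utility of $i$'s first unit, and $c_i^S$ is the effect of that unit on the response.

**Lemma 1.** *In every system the following hold.*

*(i) The maps $y^S$ and $q_i^S$ are nonincreasing, $c_i^S\ge0$, and $M^S$ is an M-matrix.*

*(ii) We have $y^{S+i}=y^S$ wherever $q_i^S=0$, and*

$$z^{S+i}-z^S=\frac{c_i^Sq_i^S}{M_{ii}^S},\qquad q_j^{S+i}=q_j^S-\frac{M_{ji}^S}{M_{ii}^S}q_i^S,\qquad c_j^{S+i}=c_j^S-\frac{M_{ij}^S}{M_{ii}^S}c_i^S. \tag{3}$$

*(iii) We have $y=\max_Sy^S$ coordinatewise, and the set of buyers attains the maximum. The maps $y$ and $-s$ are continuous and nonincreasing.*

**Assumption 1 (General position).** At every $p\in[0,1]^k$, if $S$ is the set of buyers, the gradients $\nabla q_i^S$ of the indifferent agents are linearly independent. At most one agent is indifferent at any uniform price, and none is indifferent at $0$ or $e$.

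**Assumption 2 (Visibility).** If $q_i^S$ is not constant, then $c_i^S\ne0$.

A system is *regular* if it satisfies both assumptions.

**Proposition 1.** *(i) For every $M$ and $B$, Assumption 1 holds for all $a$ outside a finite union of hyperplanes.*

*(ii) In the game, Assumption 2 holds if $z$ includes the total consumption of all agents. It also holds if $z$ is $y_O$ or $e^Ty_O$ and links are mutual, meaning that $G_{ij}>0$ exactly when $G_{ji}>0$.*

## 3. Identification and Learning

### 3.1. The Adoption Order and the Reduced Form

An agent is *marginal* if she buys at price $0$ but not at price $e$. Let $m$ be the number of marginal agents. Agents who never buy can be deleted. The set $S_0$ of agents who always buy can be eliminated by passing to $(M^{S_0},q^{S_0},c^{S_0},z^{S_0})$, which is the operation behind ABC's nonidentification remark. We call the result the *marginal system*. It has the same response as the original and inherits regularity.

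**Definition 2.** For distinct marginal agents, write $i\prec^*j$ if $i$ buys at every interior price at which $j$ buys. This is the *adoption order*. Let $I\le\binom m2$ be its number of incomparable pairs.

In a regular system, agents start buying at distinct uniform prices, so $\prec^*$ is a strict partial order.

For any strict partial order $\prec$ on the agents of a system, put $D_i=\{j:j\prec i\}$. Let $L$ and $U$ have unit diagonals, entries

$$L_{iD_i}=-M_{iD_i}M_{D_iD_i}^{-1},\qquad U_{D_ii}=-M_{D_iD_i}^{-1}M_{D_ii}, \tag{4}$$

and zeros elsewhere. Set $\Sigma^\prec=(LMU,Lq,CU,z^\emptyset)$. This attributes to each agent the reactions of those who precede her.

**Definition 3.** The *reduced form* of a regular system is obtained by applying this construction to its marginal system with the order $\prec^*$. Two systems agree *up to units* if they differ by $(M,q,C)\mapsto(\Delta_1M\Delta_2,\Delta_1q,C\Delta_2)$ for positive diagonal matrices $\Delta_1,\Delta_2$.

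**Theorem 1.** *(i) Two regular systems have the same response if and only if, after relabeling their marginal agents, their adoption orders coincide and their reduced forms agree up to units.*

*(ii) The reduced form of a regular system is itself a system with the same response. For every regular instance of the game, there is an instance with the same function $y_O(p)$ in which no two latent agents related by the original order $\prec^*$ are linked.*

If $\prec^*$ is empty, then $L$ and $U$ are identity matrices, and the whole marginal system is identified. More generally, the reduced form retains the links of the marginal system between any two agents who have no predecessors.

### 3.2. The Learning Algorithm

From now on $\Sigma$ denotes the marginal system. The algorithm maintains a partial order $\prec$ that contains $\prec^*$, together with the following object.

**Definition 4.** A *$\prec$-copy* of $\Sigma$ is a tuple $\hat\Sigma=(LMU,Lq,CU,z^\emptyset)$, where $L$ and $U$ have positive diagonals and $L_{ij}=U_{ji}=0$ unless $j=i$ or $j\prec i$.

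The algorithm knows $\hat\Sigma$, but not $L$ or $U$. A copy determines $z^S$ for every *down-set* $S$, that is, every set that contains all predecessors of its members.

A *path* is a polygonal curve $\gamma:[0,1]\to[0,1]^k$ from $e$ to $0$ along which every price strictly decreases. Each marginal agent is indifferent at exactly one time on a path (Lemma 4), which we call her *entry time*. For interior $p$, let $\gamma_p$ run straight from $e$ to $p$ and then straight to $0$, with $\gamma_p(1/2)=p$. Denote its entry times by $\tau_i(p)$. We call $p$ *covered* if $\tau_i(p)\le\tau_j(p)$ whenever $i\prec j$.

The platform is given a number $\delta\in(0,1/2)$ such that nobody is indifferent at $te$ for $t\in[0,\delta]\cup[1-\delta,1]$. Assumption 1 ensures that such a number exists.

> **Algorithm 1.**
>
> **Initialize.** Find the linear pieces of $z$ that meet the uniform prices. Let $\prec$ be the order of entry along these prices, and build a $\prec$-copy (Lemma 6).
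>
> When the response at an interior price $p$ is requested:
>
> **Step 1.** Use the copy to decide whether $p$ is covered. If it is, return $z(p)$ (Lemma 5).
>
> **Step 2.** Otherwise, use the copy to find a price at which exactly two agents $i\prec j$ are indifferent (Lemma 7).
>
> **Step 3.** Run two experiments near that price. Delete the pair $(i,j)$ from $\prec$ and update the copy (Lemma 8). Apply (4) to the new copy, and return to Step 1.

A total order of entry amounts to a triangular factorization of $M$. The initial scan reveals everything except the two triangular factors. Each exchange of two agents then lets us remove one unknown entry from each factor.

Steps 1 and 2 need no experiments because of monotonicity. If the predicted entry times are consistent with one another, they must be the true ones. An agent who entered earlier than predicted would already have positive marginal utility when her predicted turn came, and the copy detects this.

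### 3.3. The Number of Experiments

**Theorem 2.** *Consider a regular system, and suppose that $\delta$ is known. No other knowledge of the system is required.*

*(i) On any sequence of requested interior prices, Algorithm 1 returns every response exactly. The total number of experiments is at most*

$$(k+3)(m+1)+2I\ \le\ m^2+mk+2m+k+3. \tag{5}$$

*For rational data, initialization and each request take time polynomial in the encoding length of the system, $\delta$, and the request.*

*(ii) By generating finitely many requests itself, the algorithm finds the adoption order and the reduced form, up to labels and units, within the same budget (5).*

Part (ii) makes no claim about running time, and Theorem 3(iii) explains why.

**Remark 1 (Unknown $\delta$).** The platform can halve the distance to an endpoint of the uniform price range until two successive values of $e^Tz$ are collinear with its value at that endpoint. By convexity, this finds a linear piece. It costs $O(\log(1/\delta))$ additional experiments.

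**Remark 2 (Deep networks).** If $\lambda=e$ and $x=e-p$, then (1) reads $y=(Gy+Bx+b)_+$ with $b=a-Be$. Theorem 2 therefore covers feedforward rectified linear networks of any depth, provided that weights are nonnegative, biases are generic, and every unit has a positive weight in the output.

## 4. Applications

### 4.1. Recovering the Latent Network

**Corollary 1.** *Consider a regular instance of the game with $z=y_O$ and known $\delta$. Suppose that observable agents always buy, every latent agent is marginal, and the adoption order is empty. Then the budget (5) suffices to recover the number of latent agents and all of $(\lambda,G,a)$, up to the labels and units of the latent agents.*

**Example 1.** Let $k\ge2$ and $\lambda=e$, and give every observable agent the taste $a_i=2$. For latent agent $i$, set $G_{i1}=\theta_i$, $G_{i2}=1-\theta_i$ and $a_i=-3/2$, with distinct $\theta_i\in(0,1)$. With no other links, she buys when

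$$\theta_ip_1+(1-\theta_i)p_2<1/2.$$

For every ordered pair of latent agents, there is an interior price at which the first buys and the second strictly prefers not to. These finitely many strict inequalities survive small perturbations. We may therefore add weak reverse links, place any undirected graph of weak links on the latent agents, and perturb the tastes into general position. Corollary 1 recovers that graph, whatever its size, even when $k=2$.

### 4.2. Obtaining Optimal Prices

One linear piece of demand can be a poor guide to pricing. Take one observable and one latent agent, with $\lambda=e$, $a=(1.2,-0.8)$, and a mutual link of weight $g\in(0.8,1)$. While the latent agent does not buy, demand is $1.2-p$. The best price for this piece is $0.6$, which earns $0.36$ and keeps her out. The price $0.2$ brings her in and earns $0.2(1-0.8g)/(1-g^2)$, which is unbounded as $g\to1$.

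**Corollary 2.** *In a regular instance of the game with $z=y_O$ and known $\delta$, the platform can find a global maximizer of $p^Ty_O(p)$ over $[0,1]^k$ within the budget (5). With one experiment per period, its cumulative revenue loss is bounded independently of the horizon.*

### 4.3. Forecasting from Historical Prices

**Corollary 3.** *Under the conditions of Theorem 2, give Algorithm 1 as requests $n$ independent draws from any distribution on interior prices. The resulting copy gives the exact response at a new draw, with no further experiment, with probability at least $1-I/(n+1)$. The probability is over all $n+1$ draws. The algorithm recognizes the remaining cases, and runs in polynomial time for rational data.*

## 5. Examples of Networks That Are Hard to Learn

Call a deterministic procedure *exact* on a class of networks if it answers every sequence of requests correctly on every network in the class. It may choose its experiments adaptively and has unlimited computing power.

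**Theorem 3.** *(i) Let $k\ge2$ and $m\ge1$. Consider regular instances of the game with real parameters, mutual links, $m$ marginal agents, $z=e^Ty_O$ and $\delta=1/4$. Every exact procedure needs at least $m^2+mk$ experiments in the worst case.*

*(ii) Let $k=2l+1\ge3$. There is a class of directed networks with two latent agents, satisfying Assumption 1 with a common $\delta$, on which every exact procedure for $z=y_O$ needs at least $\binom{2l}{l}-1$ experiments in the worst case.*

*(iii) Computing the adoption order of a given regular system with rational data is NP-hard.*

Part (i) differs from (5) by $2m+k+3$. Part (ii) shows that Assumption 2 cannot be dropped. Part (iii) shows that, unless $\mathrm P=\mathrm{NP}$, the polynomial running time in Theorem 2(i) cannot be extended to Theorem 2(ii).

## 6. Conclusions

Latent agents who always buy cannot be detected from the observable agents' demand, but latent agents at the margin can. Under general position and visibility, the order in which they adopt determines what can be inferred about them. All of that information can be collected with one initial scan and two experiments per incomparable pair.

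Our analysis uses exact observations and constant tastes. It gives no sample complexity bound under ABC's random shocks, which smooth the kinks. Whether demand can be approximated uniformly from polynomially many noisy experiments remains open. So does the case of tastes that are not in general position.

## Appendix

We use standard facts about M-matrices (Berman and Plemmons 1994, Cottle et al. 1992). Their principal submatrices and Schur complements are M-matrices, and their principal minors are positive. A matrix with nonpositive off-diagonal entries and positive leading principal minors is an M-matrix. Problem (1) has a unique solution for every $q$.

We also repeatedly use the following consequence of (1) and (2):

$$\text{if $s=0$ on $S$ and $y=0$ off $S$, then $y=y^S$ and $s_i=-q_i^S$ for $i\notin S$.} \tag{6}$$

### A. Proofs of Section 2

**Proof of Lemma 1.** Part (i) follows from $M_{SS}^{-1}\ge0$, the signs of $M$, $B$ and $C$, and the facts above. Part (ii) is one step of Gaussian elimination.

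For (iii), (1) gives $M_{SS}y_S\ge q_S-M_{S,S^c}y_{S^c}\ge q_S$, so $y\ge y^S$. By (6), equality holds for the set of buyers. Thus $y$ is continuous and nonincreasing. The map $-s$ is continuous, and by (6) it agrees at each price with one of finitely many nonincreasing affine maps. It is therefore nonincreasing. ∎

**Proof of Proposition 1.** (i) Fix disjoint sets $S,J$ such that the gradients of $q_i^S$, $i\in J$, are dependent. These gradients do not involve $a$. Choose $w\ne0$ such that $\sum_{i\in J}w_iq_i^S$ is constant. If the $q_i^S$ have a common zero, then

$$\sum_{i\in J}w_i\left(a_i-M_{iS}M_{SS}^{-1}a_S\right)=0,$$

which places $a$ in a hyperplane. The same argument applies to two functions restricted to uniform prices, since any two slopes are dependent. Each of the conditions $q_i^S(0)=0$ and $q_i^S(e)=0$ also defines a hyperplane.

(ii) If total consumption is recorded, then $c_i^S\ge C_{\cdot i}\ne0$. For the second case, an entry of $M_{SS}^{-1}$ is positive exactly when the two agents coincide or one influences the other through a chain of links in $S$. Hence $q_i^S$ is nonconstant only if $i$ is observable or an observable agent in $S$ influences $i$ through $S$. In the first case $C_{\cdot i}\ne0$. In the second, reversing the chain gives $c_i^S\ne0$. ∎

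### B. Proofs of Section 3

#### B.1. Copies and reduced forms

Hats denote the quantities in (2), and the maps $y^S$ and $z^S$, computed from a copy.

**Lemma 2.** *Let $\hat\Sigma$ be a $\prec$-copy, $S$ a down-set, and $R$ its complement. Then $\hat M_{SS}$ is invertible, and*

$$\hat z^S=z^S,\qquad\hat M^S=L_{RR}M^SU_{RR},\qquad\hat q^S=L_{RR}q^S,\qquad\hat c^S=c^SU_{RR}. \tag{7}$$

*In particular, $\hat q_i^S=L_{ii}q_i^S$ if $S+i$ is also a down-set. Applying (4) to $\hat\Sigma$ gives $\Sigma^\prec$ up to units, with scale factors equal to the diagonals of $L$ and $U$. The matrix of $\Sigma^\prec$ vanishes at all comparable pairs.*

*Proof.* Since $S$ is a down-set, $L_{SR}=0$ and $U_{RS}=0$. Hence $\hat M_{SS}=L_{SS}M_{SS}U_{SS}$, and block multiplication gives (7).

Each $D_i$ is a down-set, so $(LMU)_{iD_i}=(LM)_{iD_i}U_{D_iD_i}$. This vanishes if and only if row $i$ of $L$ is $L_{ii}$ times the row prescribed by (4). The same holds for columns. Thus the copies that vanish at comparable pairs are exactly the rescalings of $\Sigma^\prec$. By the same calculation, applying (4) to $\hat\Sigma$ produces zeros at comparable pairs. The result is a copy of $\Sigma$, because the matrices $L$ in Definition 4 form a group, as do the matrices $U$. ∎

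**Lemma 3.** *Consider any regular system, and a partial order $\prec$ contained in its adoption order. Then $\Sigma^\prec$ is a system with the same response.*

*Proof.* The matrices in (4) are nonnegative, so $LB\ge0$ and $CU\ge0$. Put $\hat M=LMU$. Column $j$ of $MU$ vanishes on $D_j$, and equals $M_{lj}^{D_j}\le0$ at each $l\notin D_j+j$. If $i$ and $j$ are incomparable, then $L_{ij}=0$, so $\hat M_{ij}\le0$. At comparable pairs $\hat M$ vanishes. If the agents are listed compatibly with $\prec$, the leading principal minors of $\hat M$ equal those of $M$. Thus $\hat M$ is an M-matrix.

Put $\hat y=U^{-1}y$. At an interior price, the set $S$ of buyers is a down-set. Hence $\hat y$ vanishes off $S$, and $\hat M\hat y-Lq=Ls$ is nonnegative and vanishes on $S$. So $\hat y=\hat y^S$. Being a continuous selection of nonincreasing affine maps, $\hat y$ is nonincreasing. The buyers at $e$ are unrelated to anyone under $\prec$, so $\hat y(e)=y(e)\ge0$. Therefore $\hat y\ge0$, and $\hat y$ is the equilibrium of $\Sigma^\prec$. Finally, $CU\hat y=Cy$. ∎

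#### B.2. Certifying a prediction

In Lemmas 4–8, $\Sigma$ is a regular marginal system.

**Lemma 4.** *(i) On any path $\gamma$, each agent is indifferent at exactly one time, and buys exactly at the later times. The functions $\tau_i(p)$ are continuous.*

*(ii) List the agents as $i_1,\dots,i_m$, put $S_r=\{i_1,\dots,i_r\}$, and let $0\le t_1\le\dots\le t_m\le1$. Then $t_r$ is the entry time of $i_r$ for every $r$ if and only if*

$$q_{i_r}^{S_{r-1}}(\gamma(t_r))=0\quad\text{for every }r. \tag{8}$$

*Proof.* (i) Along the path, $y_i-s_i$ is continuous and nondecreasing. It starts negative and ends positive. If it vanished on an interval, then on a subinterval with a constant set $S$ of buyers, $q_i^S$ would vanish. But its gradient is nonpositive, and nonzero by Assumption 1, so it strictly increases along the path. The zero is therefore unique, and uniqueness gives continuity in $p$.

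(ii) If the $t_r$ are the entry times, then (6) applies at time $t_r$ with $S=S_{r-1}$ and gives (8).

Conversely, assume (8), and put $t_0=0$ and $t_{m+1}=1$. On $[t_r,t_{r+1}]$, define $\tilde y(t)=y^{S_r}(\gamma(t))$ and $\tilde s=M\tilde y-q$. By Lemma 1(ii), these maps are continuous. By Lemma 1(i), $\tilde y$ is nondecreasing and $\tilde s$ is nonincreasing in $t$. Since $\tilde y(0)=0$ and $\tilde s(1)=0$, both are nonnegative. They are complementary by construction, so they solve (1). Agent $i_r$ is indifferent at time $t_r$. ∎

**Lemma 5.** *From a $\prec$-copy, with polynomially many arithmetic operations and no experiments, one can decide whether an interior price $p$ is covered. If it is, one can compute every $\tau_i(p)$ and $z(p)$.*

*Whether $p$ is covered depends only on the signs at $p$ of finitely many affine functions computable from the copy. For a rational copy, each of these has polynomial encoding length.*

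*Proof.* Start with $S=\emptyset$ and $t=0$. Among the minimal elements $i$ of the complement of $S$, find the earliest time $t'\ge t$ at which some $\hat q_i^S(\gamma_p(t'))$ vanishes. Add that agent to $S$, set $t=t'$, and repeat. Report failure if there is no such time. By Lemma 2, each function examined is a positive multiple of the true $q_i^S$.

If all agents are added, Lemma 4(ii) shows that the computed times are the entry times. Then $p$ is covered, and $z(p)=\hat z^S(p)$ for $S=\{i:\tau_i(p)<1/2\}$.

Conversely, let $p$ be covered. Suppose inductively that the agents have been added in a nondecreasing order of entry, with no earlier entrant omitted, and that $t$ is the last of their entry times. Let $t^+$ be the least entry time outside $S$. It is attained by a minimal element, since $p$ is covered. On $[t,t^+]$, (6) gives $q_i^S=-s_i$ for $i\notin S$. The procedure therefore selects $t^+$ and an agent who enters then. So it does not fail.

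Every function $f$ examined is constant or strictly increasing along $\gamma_p$. The signs of $f(e)$, $f(p)$ and $f(0)$ determine which leg, if any, contains its zero. The zeros of two nonconstant functions $f,g$ on the leg with corner $v\in\{0,e\}$ are ordered by the sign of $f(v)g(p)-g(v)f(p)$. These expressions are affine in $p$, and their coefficients are formed from minors of the copy. ∎

#### B.3. The initial scan

**Lemma 6.** *With at most $(k+3)(m+1)$ experiments, one can find $m$ and a copy for the order of entry along the uniform prices.*

*Proof.* Label the agents in that order, and put $S_r=\{1,\dots,r\}$. The function $g(t)=e^Tz((1-t)e)$ is convex. By (3) and regularity, its slope strictly increases at each entry, so it has exactly $m+1$ pieces.

Experiments at $t=0,\delta,1-\delta,1$ give the lines of the first and last pieces. If they coincide, $m=0$. Otherwise, take two known lines that are consecutive in slope and not yet known to be adjacent, and evaluate $g$ at their intersection $t^*$.

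If $g(t^*)$ lies on both lines, we have found a breakpoint. If it exceeds them by $\Delta>0$, let $\kappa$ be the difference of their slopes. Between the two pieces, the excess of $g$ over the larger line is $\kappa$-Lipschitz, and it vanishes at the ends. Hence the points $t^*+\Delta/(\kappa l)$, $l=2,3,\dots$, all lie on unknown pieces. Evaluate them in turn, reusing earlier observations, until three observed points lie on a new line. By convexity, that line is a piece. Add it to the known lines and continue.

After the first four, every experiment either finds a breakpoint or adds a new point to an unknown piece. A piece becomes known once it has three points. The total is at most $4+m+3(m-1)$ for $m\ge1$, and so at most $4(m+1)$ in all cases.

Let $\overline x>\underline x$ be the uniform prices at the ends of piece $r$. By monotonicity and (6), $z=z^{S_r}$ on the whole box between them. We already know $z^{S_r}$ at two uniform prices. Lowering one coordinate of $\overline x$ at a time within the box determines it with $k-1$ more experiments.

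Finally, write $z^{S_r}-z^{S_{r-1}}=\hat C_{\cdot r}\hat q_r$ with $e^T\hat C_{\cdot r}=1$, and let $\hat M$ be the identity. For this total order, $\Sigma^\prec$ has a diagonal matrix with entries $M_{rr}^{S_{r-1}}$, affine functions $q_r^{S_{r-1}}$, and output columns $c_r^{S_{r-1}}$. By (3), our tuple agrees with it up to units. ∎

#### B.4. Finding and measuring a crossing

A *crossing* consists of agents $i\prec j$, a set $S$ containing neither, and interior prices $\overline x>x>\underline x$ with the following properties:

- The sets $S$, $S+i$ and $S+i+j$ are down-sets.
- The buyers at $\overline x$ and at $x$ are $S$, and the buyers at $\underline x$ are $S+i+j$.
- Both $i$ and $j$ are indifferent at $x$.

**Lemma 7.** *Suppose that $\prec$ is contained in the initial total order. From a $\prec$-copy and an interior price that is not covered, one can compute a crossing without experiments. For rational data this takes polynomial time.*

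*Proof.* We first find a tie between comparable agents. Let $p$ be the given price, put $p(\sigma)=(1-\sigma)e/2+\sigma p$, and let $Z\subset[0,1]$ be the set of $\sigma$ for which $p(\sigma)$ is covered. This set is closed and omits $1$. It contains a neighborhood of $0$, since entry times at uniform prices are distinct. At a boundary point $\sigma^*\in(0,1)$ of $Z$, the price $p(\sigma^*)$ is covered and two comparable agents have equal entry times. Otherwise, by continuity, nearby prices would be covered too.

By Lemma 5, every such boundary point is a root of one of finitely many known nonconstant affine functions. So one can be found by finite search. For rational data, these roots have denominators at most $2^b$, where $b$ is polynomial and computable from the copy and $p$. Bisect $2b+2$ times, always keeping one covered and one uncovered endpoint. The final interval contains a boundary point and no other rational with denominator at most $2^b$. Continued fractions recover that point in polynomial time (Schrijver 1986, Chapter 6).

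Next we reduce the tie to two agents. Let $x^0$ be the price on $\gamma_{p(\sigma^*)}$ at which it occurs. Let $T$ be the buyers and $J$ the indifferent agents there. Both $T$ and $T\cup J$ are down-sets. Choose $i\prec j$ in $J$ with no agent between them in $\prec$. List $J$ as $j_1,\dots,j_r$, compatibly with $\prec$, so that $j$ immediately follows $i$. To do this, list first the predecessors of $j$ in $J$ other than $i$.

The functions $\phi_l=q_{j_l}^{T+j_1+\dots+j_{l-1}}$ are known up to positive factors, by Lemma 2. They vanish at $x^0$, by Lemma 4(ii). By (3), they are unit triangular combinations of the functions $q_{j_l}^T$. Their gradients are therefore independent, by Assumption 1.

Choose integers $\theta_1\le\dots\le\theta_r$ in $[0,r]$, with equality only at the positions of $i$ and $j$. Solve the linear equations

$$\nabla\phi_l\cdot(v-\theta_le)=0,\qquad l=1,\dots,r,$$

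for $v$, and set $x_l=x^0+\epsilon(v-\theta_le)$. Then $\phi_l(x_l)=0$.

Take points of the path just before and just after $x^0$, with no other entry at or between them. Choose $\epsilon>0$ so that every $x_l$ lies strictly between these two points in each coordinate. Reroute the path through $x_1,\dots,x_r$. The new path satisfies (8), so Lemma 4(ii) gives all its entry times. Agents $i$ and $j$ enter together, and nobody else enters with them. Their entry price and two nearby points on the new path form a crossing. All these choices require only linear algebra and explicit linear inequalities. ∎

**Lemma 8.** *Given a $\prec$-copy and a crossing, two experiments yield a $\prec'$-copy, where $\prec'$ is the partial order obtained by deleting $(i,j)$. The diagonals of $L$ and $U$ do not change. Moreover, $i\not\prec^*j$.*

*Proof.* An agent between $i$ and $j$ in $\prec$ would lie in $S$, forcing $i\in S$. So there is none, and $\prec'$ is transitive.

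*The experiments.* By Lemma 2, the affine functions

$$\phi=e^T(z^{S+i}-z^S),\qquad\psi=e^T(z^{S+i+j}-z^{S+i})$$

are known. The functions $q_i^S$ and $q_j^S$ vanish at $x$ and have independent gradients. By (3) and Assumption 2, $\phi$ and $\psi$ are positive multiples of $q_i^S$ and $q_j^{S+i}$. They too vanish at $x$ and have independent gradients. Since $M_{ji}^S\le0$, (3) gives

$$z^{S+j}-z^S=w(\psi-\eta\phi)$$

for an unknown nonzero vector $w\ge0$ and an unknown scalar $\eta\ge0$.

In the box between $\underline x$ and $\overline x$, the set of buyers lies between $S$ and $S+i+j$. By Lemma 1(iii), on this box,

$$e^T(z-z^S)=\max\{0,\ \phi,\ \phi+\psi,\ (e^Tw)(\psi-\eta\phi)\}.$$

Choose $\epsilon>0$ and two prices in the box at which $(\phi,\psi)$ equals $(-\epsilon,\epsilon)$ and $(-2\epsilon,\epsilon)$. At both, only the last term is positive. The buyers are therefore exactly $S+j$, which proves that $i\not\prec^*j$. Experiments at these prices reveal $\epsilon w(1+\eta)$ and $\epsilon w(1+2\eta)$. This determines $w$, $\eta$ and $z^{S+j}$.

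*The row operation.* Outside $S$, agent $i$ has no predecessor and agent $j$ has only $i$. By (7),

$$\hat q_i^S=L_{ii}q_i^S,\qquad\hat q_j^S=L_{jj}q_j^S+L_{ji}q_i^S.$$

Thus $\alpha=L_{ji}/L_{ii}$ is the unique number for which $\hat q_j^S-\alpha\hat q_i^S$ is proportional to the known function $\psi-\eta\phi$. Subtract $\alpha$ times row $i$ from row $j$ in $\hat M$ and $\hat q$. The result is a $\prec$-copy with $L_{ji}=0$. We keep the same notation for it.

*The column operation.* Now $z^{S+j}-z^S=h\,\hat q_j^S$, which determines the vector $h=c_j^S/(L_{jj}M_{jj}^S)$. For $l\in\{i,j\}$, (7) and (3) give

$$\hat c_l^S-h\hat M_{jl}^S=\sum_{r\in\{i,j\}}\left(c_r^S-c_j^S\frac{M_{jr}^S}{M_{jj}^S}\right)U_{rl}=c_i^{S+j}U_{il}.$$

The left side is known. The function $q_i^{S+j}$ is nonconstant by (3), so $c_i^{S+j}\ne0$. Comparing $l=j$ with $l=i$ therefore determines $\beta=U_{ij}/U_{ii}$. Subtract $\beta$ times column $i$ from column $j$ in $\hat M$ and $\hat C$. Now $L_{ji}=U_{ij}=0$, so we have a $\prec'$-copy. ∎

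#### B.5. Proofs of the theorems

**Proof of Theorem 2.** (i) The initial total order contains $\prec^*$. By Lemma 8, every update preserves this inclusion and deletes a pair that is incomparable under $\prec^*$. So there are at most $I$ updates over all requests. Each request therefore ends in Step 1, with the correct answer by Lemma 5. Lemmas 6 and 8 give (5).

For the running time, it remains to check that numbers do not grow across updates. By Lemmas 2 and 8, the stored copy is always $\Sigma^\prec$, with the scale factors fixed in Lemma 6. By (2) and (4), its encoding length is polynomial in that of the original system. The prices used in the scan are computed from $\delta$ and the true pieces by a bounded number of operations, so they have polynomial length too. Each update thus starts from inputs of polynomial length and takes polynomial time.

(ii) Enumerate the sign patterns that the functions in Lemma 5 take on the open cube, and test one price for each. If some price is not covered, request it and start again. This happens at most $I$ times.

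At the end, every interior price is covered. If $i\prec j$ and $j$ buys at $p$, then $\tau_i(p)\le\tau_j(p)<1/2$, so $i$ buys at $p$. Hence $\prec$ equals $\prec^*$, and the stored copy is the reduced form up to units. ∎

**Proof of Theorem 1.** The first claim in (ii) is Lemma 3 applied to the marginal system. For the second, apply Lemma 3 to the full game, with $\prec^*$ restricted to latent agents. Then $L$ and $U$ act only on latent coordinates. The result is an instance of the game with the same $y_O$, and its matrix vanishes at comparable latent pairs.

For (i), suppose that the responses agree. Run the deterministic procedure of Theorem 2(ii) on both systems with a common $\delta$. It receives the same answers, so it returns the same order and the same reduced form. The converse follows from (ii), since a change of units preserves the response. ∎

### C. Proofs of Section 4

**Proof of Corollary 1.** Theorem 2(ii) gives the marginal system up to units. In the original parameters, its affine term, output matrix, input map and M-matrix are

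$$z^\emptyset=M_{OO}^{-1}(a_O-p),\qquad M_{OO}^{-1}G_{OL},\qquad a_L+G_{LO}z^\emptyset,\qquad M_{LL}-G_{LO}M_{OO}^{-1}G_{OL}.$$

The first gives $M_{OO}$ and $a_O$. The second gives $G_{OL}\Delta_2$, the third gives $\Delta_1G_{LO}$ and $\Delta_1a_L$, and the fourth gives $\Delta_1M_{LL}\Delta_2$. ∎

**Proof of Corollary 2.** By Theorems 1(ii) and 2(ii), the experiments determine $y_O$ on the closed cube. Revenue is continuous and piecewise quadratic, so a maximizer exists and can be found without further experiments. ∎

**Proof of Corollary 3.** Let $\pi_t$ be the probability that draw $t$ is not covered when it arrives. The covered set only grows, so $\pi_t$ is nonincreasing. At most $I$ draws are not covered on arrival. Hence $(n+1)\pi_{n+1}\le\sum_{t\le n+1}\pi_t\le I$. ∎

### D. Proofs of Section 5

**Proof of Theorem 3.** Suppose that two networks with different responses are consistent with all experiments so far. Requesting an interior price at which they differ forces an exact procedure to experiment again. For (i) and (ii), it therefore suffices to keep two such networks consistent.

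(i) Start from the unperturbed network in Example 1. Set every entry of $G_{OL}$ to a small $\epsilon>0$. Let $G_{LO}$, $a_L$ and the off-diagonal entries of $G_{LL}$ vary near their original values, with all these weights positive. This gives an open set of dimension

$$mk+m+m(m-1)=m^2+mk.$$

On this set links are mutual, the marginal agents are the latent ones, no agent precedes another, and $\delta=1/4$ is valid. By Proposition 1, its regular members form a semialgebraic set of full dimension.

At most $m!$ of them share a response. To see this, fix a relabeling and apply Theorem 1 with the formulas in Appendix C, summing the outputs. The output matrix is $k\epsilon e^T$, so $\Delta_2$ is the identity. Then $G_{LO}$, $a_L$ and $M_{LL}$ are all multiplied by $\Delta_1$. Since $M_{LL}$ has unit diagonal, $\Delta_1$ is the identity too.

The answer to an experiment is a real semialgebraic function of the parameters. Such a function on a semialgebraic set of dimension $d$ has a fiber of dimension at least $d-1$ (Bochnak et al. 1998). An adversary can always answer according to such a fiber. After fewer than $m^2+mk$ experiments, infinitely many networks remain, and two of them have different responses.

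(ii) We hide a subset, as in the lower bounds of Svitkina and Fleischer (2011) for submodular functions. The observable agents are $0,1,\dots,2l$. For $b\ge1$, let $y_b=2-p_b$ and write $x_b=1-p_b$. Put $\kappa=1/k$. For each $R\subset\{1,\dots,2l\}$ of size $l$, introduce latent agents $r,j$ and the best responses

$$
\begin{aligned}
y_r&=\kappa\Big(\sum_{b\in R}x_b-\tfrac14\Big)_+,\\
y_j&=\kappa\Big(y_r+\kappa\sum_{b\notin R}x_b-\kappa\big(l-\tfrac14\big)\Big)_+,\\
y_0&=2-p_0+\kappa y_j.
\end{aligned}
$$

This is an acyclic instance of the game. The marginal utility of each latent agent has a nonzero gradient, and when both are indifferent their gradients have disjoint supports. At uniform prices they enter at $x_b=1/(4l)$ and $x_b=1/2$. So Assumption 1 holds, with $\delta=1/(8l)$.

We have $y_j=\kappa^2(\sum_bx_b-l)_+$, independently of $R$, except on

$$E_R=\Big\{x:\ \sum_{b\in R}x_b<\tfrac14,\quad\sum_{b\notin R}x_b>l-\tfrac14\Big\},$$

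where $y_j$ is strictly larger. The sets $E_R$ are pairwise disjoint and contain interior prices. An adversary who answers with the common formula excludes at most one $R$ per experiment. Two candidates remain until $\binom{2l}{l}-1$ experiments have been run.

(iii) We reduce from the problem of deciding whether a graph has a clique of size $l\ge2$. We may assume that the graph has $k>l$ vertices and at least $\binom l2$ edges. Create an observable agent with $y_v=2-p_v$ for each vertex, and put $x=e-p$. For each edge $\{v,w\}$, create a latent agent with consumption $(x_v+x_w-1)_+$. Let $F(x)$ be the sum of these consumptions. Add two latent agents with

$$y_i=\Big(\sum_vx_v-l\Big)_+,\qquad y_j=\Big(F(x)-\tbinom l2+\tfrac12\Big)_+,$$

and record total consumption. The network is acyclic, and both $i$ and $j$ are marginal.

The convex function $F$ attains its maximum over $\{x\in[0,1]^k:\sum_vx_v\le l\}$ at a zero-one vector. That maximum is $\binom l2$ if there is a clique of size $l$, and at most $\binom l2-1$ otherwise. Hence $i\prec^*j$ if and only if there is no such clique.

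The gap of $1/2$ preserves this equivalence under any perturbation of $a$ below a suitable inverse polynomial. The hyperplanes in Proposition 1(i) can be taken to have polynomial encoding length. Adding $(\eta,\eta^2,\dots)$ to $a$, with $\eta=2^{-b}$ for a sufficiently large polynomial $b$, avoids all of them. The resulting system is regular and has polynomial size. ∎
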